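# De-biased Inference in a System of Regressions: How Far Many Equations Move the Sparsity Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $J$ regression equations that share one target regressor and $K$ controls over $n$ periods. Each equation, and the regression of the target on the controls, involves at most $s$ controls. The supports may be unrelated. We assume that $J$ and $K$ are polynomial in $n$, that $K\ge\max(8n,s^2n^{c_0})$ and $s\le n^{1-c_0}$ for some $c_0>0$, that the errors are sub-Gaussian martingale differences, and that the regressors satisfy size and restricted eigenvalue bounds. Equation-by-equation methods then lose the root-$n$ rate once $s\log n\gg\sqrt n$. We show that, in root mean square over the equations, the minimax rate for the target coefficients is
$$\frac1{\sqrt n}+\sqrt{\frac{\omega}{J}}\,\frac{s\log n}{n}+\Big(\frac sn\Big)^2,$$
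up to a factor $\log^4n$ in the last term only. Here $\omega$ measures the cross-sectional dependence of the errors. Up to logarithms, joint estimation therefore moves the sparsity barrier to $\min(\sqrt{nJ/\omega},\,n^{3/4})$, and no further. The estimator that achieves this is not computationally efficient. A convex alternative reaches $\min(J/\omega,\,n^{2/3})$, up to logarithms.

*JEL classification*: C12, C13, C32, C55

*Keywords*: system of equations, de-biased LASSO, minimax lower bound, Bahadur representation, recursive residuals

## 1 Introduction

Empirical work often asks how one variable affects many outcomes. Examples are the effect of a sentiment index on a cross-section of returns and the spillover from one node of a network to all the others. Each outcome has its own regression, with its own relevant controls drawn from a long common list. Chernozhukov, Härdle, Huang and Wang (2021), henceforth CHHW, develop estimation and inference for such systems with dependent data. They choose a penalty level jointly and then de-bias one equation at a time. In their discussion of growth rates (Section 5.6), the admissible sparsity $s$ is at most of order $n^{1/4}$ for smooth scores and $n^{1/3}$ for non-smooth scores.

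For a single equation the limit of improvement is known: root-$n$ estimation needs $s\log K=O(\sqrt n)$ (Ren et al., 2015; Cai and Guo, 2017). A system raises two further questions. Must every equation pay this price, even though the equations have nothing in common except their regressors? If not, can enough equations remove the restriction altogether? We show that both answers are negative.

Our contribution has three parts. The error is measured in root mean square over the equations, and the dimensions are polynomial in $n$.

First, when $K$ is large enough, we prove a lower bound of order $(s/n)^2$ that does not decrease with the number of equations $J$. It holds for independent Gaussian errors and excludes root-$n$ estimation for $s\gg n^{3/4}$. The reason is that sparse coefficients on different supports can imitate a common factor in the errors, and such a factor does not average out.

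Second, we construct an estimator that matches the lower bound, up to logarithms in that term. It needs sub-Gaussian martingale difference errors and bounds on the design. Every linear combination of equations is again an equation, with a coefficient vector that is not sparse but has moderate $\ell_1$-norm after a pilot step. We estimate all these combinations from recursive residuals and reconcile the answers. The single-equation bias is then incurred once per group of equations rather than once per equation.

Third, we show that part of the gain is available by convex programming. It suffices to split the sample and add a spectral norm constraint on the residual matrix to the procedure of CHHW.

De-biasing originates with Zhang and Zhang (2014), van de Geer et al. (2014), Javanmard and Montanari (2014) and Belloni, Chernozhukov and Hansen (2014). Time series versions include Adamek, Smeekes and Wilms (2023) and Deshpande, Javanmard and Mehrabi (2023). Existing ways past the square-root barrier assume that the design covariance is known, or that one of the two regressions involved is still ultra-sparse (Javanmard and Montanari, 2018; Zhu and Bradic, 2018; Bradic et al., 2019). We assume neither. The closest work on many responses is Bellec and Romon (2021), who obtain confidence intervals and ellipsoids under a common support. With unknown design covariance and equal sparsity levels, their condition requires $s\sqrt{J\log K/n}\to0$, so it tightens as $J$ grows. To our knowledge, the minimax rate for unrelated supports and the exponent $3/4$ are new.

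Several tools are borrowed. Lemma A.4 is a symmetric version of the construction of Ren et al. (2015) and Cai and Guo (2017). Lemma A.5 uses the Fourier matching idea from empirical null estimation (Cai and Jin, 2010; Kotekal and Gao, 2024). Our recursion is the exponentiated gradient method of Kivinen and Warmuth (1997), with a second-order correction as in Cesa-Bianchi, Mansour and Stoltz (2007). Zhu and Bradic (2018) exploit outcome residuals that are nearly orthogonal to the controls without being accurate. Reconciling directional estimates is familiar from multivariate mean estimation (Lugosi and Mendelson, 2019).

We write $|\cdot|_q$ for the $\ell_q$-norm, $|\cdot|_0$ for the support size, $\|\cdot\|$ for the spectral norm and $\mathrm{TV}$ for total variation distance. For $a\in\mathbb R^J$ let $|a|_{\rm av}=J^{-1/2}|a|_2$. Throughout,
$$L=\log n,\qquad \rho=sL/n .$$
Constants, including those in $\lesssim$ and $\asymp$, depend only on the numbers $c_0$ and $M$ in the assumptions, and $n$ is sufficiently large. The symbols $\lesssim_{\rm P}$ (bounded in probability) and $o(1)$ are uniform over the model class.

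Section 2 gives the model, Section 3 the estimators and Section 4 the theorems. All proofs are in Appendix A.

## 2 The System Model

For $t=1,\dots,n$ we observe $Y_t\in\mathbb R^J$, $D_t\in\mathbb R$ and $X_t\in\mathbb R^K$, where
$$Y_{j,t}=\alpha_jD_t+X_t^\top\beta_j+\varepsilon_{j,t},\quad j=1,\dots,J,\qquad D_t=X_t^\top\gamma+v_t. \tag{2.1}$$
The target is $\alpha=(\alpha_1,\dots,\alpha_J)^\top$. Put $B=(\beta_1,\dots,\beta_J)$ and $Z_t=(D_t,X_t^\top)^\top$. Let $\Theta$ be the matrix with columns $\Theta_j=(\alpha_j,\beta_j^\top)^\top$.

**Example 1 (Many responses).** Model (2.1) is Example 1 of CHHW, with the coefficients of one regressor as the group of interest. The equation for $D_t$ is their auxiliary regression.

**Example 2 (Spillovers in a vector autoregression).** Let $U_t=AU_{t-1}+\eta_t$ have units $0,1,\dots,J$ and i.i.d. Gaussian innovations. For the effects of unit $0$ on the others, take
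$$Y_t=U_{-0,t},\qquad D_t=U_{0,t-1},\qquad X_t=(U_{-0,t-1}^\top,U_{t-2}^\top)^\top.$$
Then $v_t$ is the residual from regressing $\eta_{0,t-1}$ on $\eta_{-0,t-1}$. If that regression has boundedly many terms and the rows of $A$ are sparse, then $\gamma$ is sparse.

Our benchmark is the error of the infeasible estimator that knows all nuisance parameters,
$$\zeta=\sum_{t=1}^nv_t\varepsilon_t\Big/\sum_{t=1}^nv_t^2 .$$

## 3 Joint Estimation of the Coefficients

Let $n_0=\lceil n/L\rceil$, $I_0=\{1,\dots,n_0\}$ and $I_1=\{n_0+1,\dots,n\}$. "LASSO on $I$" means minimizing the mean squared residual over $I$ plus $C_0\sqrt{L/|I|}$ times the $\ell_1$-norm. The constants $C_0,C_1,C_2$ are sufficiently large. The algorithms use $s$ and the dependence bound $\omega$ of assumption (A2) below.

*Algorithm 1: pilot.* This is the least squares algorithm of CHHW, run on $I_0$ with a fixed penalty.

- **S1** For each $j$, run LASSO of $Y_{j,t}$ on $Z_t$. Call the result $\bar\Theta_j=(\bar\alpha_j,\tilde\beta_j^\top)^\top$.
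- **S2** Run LASSO of $D_t$ on $X_t$ to obtain $\tilde\gamma$. Set $\tilde v_t=D_t-X_t^\top\tilde\gamma$ for all $t$.
- **S3** Set $\tilde\alpha_j=\sum_{I_0}\tilde v_t(Y_{j,t}-X_t^\top\tilde\beta_j)/\sum_{I_0}\tilde v_tD_t$ and $\tilde Y_t=Y_t-\tilde\alpha D_t-\tilde B^\top X_t$.

For the next algorithm define
$$d=\min\Big\{\frac J\omega,\ \frac1{\rho^2L^4},\ \frac n{L^4}\Big\},\quad N=\Big\lceil\frac J{dL}\Big\rceil,\quad \sigma^2=\frac{C_2J}{Nd},\quad R=\frac{C_1\sqrt d\,sL}{\sqrt n},\quad \lambda=\sqrt{\frac Ln}. \tag{3.1}$$

*Algorithm 2: joint de-biasing.*

- **S1** Run Algorithm 1. Run LASSO of $D_t$ on $X_t$ on $I_1$, with coefficient $\hat\gamma$ and residuals $\hat v_t$.
- **S2** Assign the equations independently and uniformly to $N$ groups. For each nonempty group $G$, take a $1/2$-net $\mathcal W_G$ of the unit sphere of $\mathbb R^G$ with at most $5^{|G|}$ points.
- **S3** For each $w\in\mathcal W_G$ put $y_t=w^\top\tilde Y_{G,t}/\sigma$. Let $x_{1,t},\dots,x_{2K,t}$ be the entries of $(X_t,-X_t)$. For $t\in I_1$ compute recursively
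$$W_{i,t}=\exp\sum_{n_0<r<t}(\lambda x_{i,r}e_r-\lambda^2x_{i,r}^2e_r^2),\qquad m_t=2R\,\frac{\sum_iW_{i,t}x_{i,t}}{\sum_iW_{i,t}},\qquad e_t=y_t-m_t. \tag{3.2}$$
Set $\hat\theta_w=\sum_{I_1}\hat v_te_t/\sum_{I_1}\hat v_t^2$.
- **S4** Set $\hat\alpha_G=\tilde\alpha_G+\hat\Delta_G$, where $\hat\Delta_G$ minimizes $\max_{w\in\mathcal W_G}|w^\top a-\sigma\hat\theta_w|$ over $a\in\mathbb R^G$.

**Comment 3.1.** The recursion keeps $\sum X_te_t$ small, which limits the effect of the error in $\hat\gamma$. The forecast $m_t$ is also formed before $v_t$ is seen, so its error enters only through a martingale. The nets have size exponential in $|G|$, which motivates the next algorithm.

*Algorithm 3: convex version.* Let $\mathbf Y_0$ and $\mathbf Z_0$ have rows $Y_t^\top$ and $Z_t^\top$, $t\in I_0$.

- **S1** Run Algorithm 1.
- **S2** Find $\check\Theta$ such that, for all $j$,
$$|\check\Theta_j-\bar\Theta_j|_1\le C_1sL/\sqrt n,\qquad|\check\Theta_j-\bar\Theta_j|_2\le C_1\sqrt{\rho L},\qquad\|\mathbf Y_0-\mathbf Z_0\check\Theta\|\le6\sqrt{J+\omega n_0}.$$
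Use $\bar\Theta$ if there is no solution. Let $\check B$ consist of the last $K$ rows of $\check\Theta$.
- **S3** Set $\hat\alpha^{\rm cv}=\sum_{I_1}\tilde v_t(Y_t-\check B^\top X_t)/\sum_{I_1}\tilde v_tD_t$.

## 4 Main Theorems

Fix $c_0\in(0,1/4)$ and a constant $M$ that is sufficiently large in terms of $c_0$.

**(A1)** $J,K\le n^{1/c_0}$, $1\le s\le n^{1-c_0}$ and $1\le\omega\le J$. Moreover $|\gamma|_0\le s$ and $\max_j|\beta_j|_0\le s$.

**(A2)** There is a filtration $(\mathcal G_t)$ such that $X_t$ is $\mathcal G_t$-measurable and $(v_t,\varepsilon_t)$ is $\mathcal G_{t+1}$-measurable. For all $\mu\in\mathbb R$ and $w\in\mathbb R^J$,
$$\mathsf E(e^{\mu v_t}\mid\mathcal G_t)\le e^{\mu^2/2},\qquad\mathsf E(e^{w^\top\varepsilon_t}\mid\mathcal G_t,v_t)\le e^{w^\top\Omega w/2},$$
where $\Omega$ is nonrandom and positive semidefinite, with $\max_j\Omega_{jj}\le1$ and $\|\Omega\|\le\omega$.

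**(A3)** With probability at least $1-M/n$, we have $\max_t|Z_t|_\infty^2\le ML$ and, for $I\in\{I_0,I_1\}$ and all $b$,
$$\frac{|b|_2^2}M-\frac{ML}{|I|}|b|_1^2\ \le\ \frac1{|I|}\sum_{t\in I}(Z_t^\top b)^2\ \le\ M|b|_2^2+\frac{ML}{|I|}|b|_1^2 .$$

Let $\mathcal P$ be the class of models (2.1) satisfying (A1)–(A3) for given $(n,J,K,s,\omega)$. The lower bounds also need enough controls:

**(A4)** $K\ge\max(8n,\ s^2n^{c_0})$.

**Comment 4.1.** Condition (A3) holds, for large enough $M$, when $Z_t$ is a centered stationary Gaussian process with covariance eigenvalues bounded below and spectral density bounded above. Indeed, Proposition 2.4 of Basu and Michailidis (2015) and a union bound control the sample covariance on vectors with at most $c|I|/L$ nonzero entries. Lemma 12 in the supplement of Loh and Wainwright (2012) extends the bound to all vectors.

This covers all designs in our lower bounds. It also covers Example 2 if $\|A\|$ is bounded away from one from below and the innovation covariance is well conditioned with unit diagonal. There one takes $\mathcal G_t=\sigma(U_{-0,t-1},U_{t-2},U_{t-3},\dots)$.

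Unlike CHHW, we do not allow serially correlated or heavy-tailed errors in the upper bounds. Our lower bounds use i.i.d. Gaussian data, so they apply under their dependence and moment conditions too.

### 4.1 Lower Bounds

**Theorem 4.1 (Minimax Lower Bound).** *Assume (A4). There is $c>0$ such that every estimator $\hat a$, possibly randomized, satisfies*
$$\sup_{\mathcal P}\ \mathrm P\Big(|\hat a-\alpha|_{\rm av}\ge c\Big\{\frac1{\sqrt n}+\sqrt{\frac\omega J}\,\frac{sL}n+\frac{s^2}{n^2}\Big\}\Big)\ge\frac13 .$$
*The supremum may be restricted to i.i.d. Gaussian observations. For the first and third terms, the errors may also be taken independent across equations.*

**Theorem 4.2 (Equation-by-Equation Procedures).** *Assume (A4). Suppose that each $\hat a_j$ is a function of $(Y_{j,t},Z_t)_{t\le n}$ only. Then, for some $c>0$ and even when $\omega=1$,*
$$\sup_{\mathcal P}\mathrm P(|\hat a-\alpha|_{\rm av}\ge c\,sL/n)\ge1/3.$$

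**Comment 4.2.** Theorem 4.2 is a simple consequence of the single-equation bound and serves as a baseline. It covers the algorithms of CHHW when the penalty levels and loadings are nonrandom or computed equation by equation. It does not formally cover their joint bootstrap penalty, which depends on all equations.

### 4.2 Upper Bounds and Inference

**Theorem 4.3 (Bahadur Representation in Mean Square).** *Uniformly over $\mathcal P$, we have $|\zeta|_{\rm av}\lesssim_{\rm P}n^{-1/2}$, and Algorithm 2 satisfies*
$$|\hat\alpha-\alpha-\zeta|_{\rm av}\lesssim_{\rm P}\sqrt{\frac\omega J}\,\frac{sL}n+\frac{s^2L^4}{n^2}+\frac1{\sqrt n\,L^{1/4}} .$$

Theorems 4.1 and 4.3 immediately give the following.

**Corollary 4.1 (The Sparsity Threshold).**

1. *Under (A4), if $s\le n^{3/4}/L^2$, the minimax rate in probability over $\mathcal P$ is exactly $n^{-1/2}+\sqrt{\omega/J}\,sL/n$.*
2. *The remainder in Theorem 4.3 is $o_{\rm P}(n^{-1/2})$ if*
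$$s=o\big(\min\{\sqrt{nJ/\omega}/L,\ n^{3/4}/L^2\}\big). \tag{4.1}$$
3. *Under (A4), no estimator is uniformly root-$n$ consistent in $|\cdot|_{\rm av}$ if $s/\min\{\sqrt{nJ/\omega}/L,\ n^{3/4}\}\to\infty$.*

Thus $J/\omega$ acts as the number of independent equations. About $\sqrt n$ of them exhaust the possible gain in the sparsity exponent.

**Corollary 4.2 (Confidence Intervals).** *Take a sequence of models in $\mathcal P$ satisfying (4.1). Suppose that $\mathsf E(v_t^2\mid\mathcal G_t)$ and $\mathsf E(\varepsilon_{j,t}^2\mid\mathcal G_t,v_t)=\varsigma_j^2$ are nonrandom, constant in $t$, and at least $1/M$. Let $\hat\varsigma_j^2=n_0^{-1}\sum_{I_0}(Y_{j,t}-Z_t^\top\bar\Theta_j)^2$. Then, for fixed $z>0$, the interval*
$$\hat\alpha_j\pm z\,\hat\varsigma_j\Big(\sum_{I_1}\hat v_t^2\Big)^{-1/2}$$
*has coverage tending to $2\Phi(z)-1$, uniformly over $j$ outside a set of $o(J)$ equations. The exceptional set may depend on the model.*

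**Theorem 4.4 (Convex Version).** *Uniformly over $\mathcal P$, Algorithm 3 satisfies*
$$|\hat\alpha^{\rm cv}-\alpha-\zeta|_{\rm av}\lesssim_{\rm P}\Big(\frac\omega J\,\frac{sL^2}n\Big)^{1/2}+\Big(\frac{sL^2}n\Big)^{3/2}+\frac1{\sqrt{nL}} .$$
*The right side is $o(n^{-1/2})$ if $sL^2=o(\min\{J/\omega,\ n^{2/3}\})$.*

**Comment 4.3.** Averaging over equations is essential. Under (A4), placing the example of Lemma A.4 in one equation forces $\max_j|\hat a_j-\alpha_j|\gtrsim sL/n$ with probability at least $1/3$. A Bahadur representation in the maximum norm, such as Theorem 5.4 of CHHW, therefore cannot pass the square-root barrier.

We leave open the logarithmic factor in the third term, adaptation to $s$ and $\omega$, and whether the exponent $3/4$ is attainable in polynomial time.

## Appendix A: Detailed Proofs

### A.1 Some Useful Lemmas

**Lemma A.1.** *Let $(\mathcal H_t)$ be a filtration. Let $a_t$ be $\mathcal H_t$-measurable and $\xi_t$ be $\mathcal H_{t+1}$-measurable, with $\mathsf E(e^{\mu\xi_t}\mid\mathcal H_t)\le e^{\nu\mu^2/2}$ for all $\mu$. For nonrandom $\mu\in\mathbb R$ and $V,A,x>0$:*

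1. $\mathrm P(\mu\sum a_t\xi_t>\tfrac12\nu\mu^2\sum a_t^2+x)\le e^{-x}$;
2. $\mathrm P(|\sum a_t\xi_t|>\sqrt{2\nu Vx},\ \sum a_t^2\le V)\le2e^{-x}$;
3. $\mathrm P(\sum a_t^2\xi_t^2>\nu(2V+4A^2x),\ \sum a_t^2\le V,\ \max|a_t|\le A)\le e^{-x}$.

**Proof.** Part 1 is Markov's inequality for the exponential supermartingale. Part 2 follows with $\mu=\pm\sqrt{2x/(\nu V)}$. Integrating the hypothesis against a Gaussian density gives
$$\mathsf E(e^{z\xi_t^2}\mid\mathcal H_t)\le(1-2\nu z)^{-1/2}\le e^{2\nu z},\qquad 0\le\nu z\le1/4.$$
For part 3, apply Markov's inequality to $\exp\sum z_t(\xi_t^2-2\nu)$ with $z_t=(a_t^2\wedge A^2)/(4\nu A^2)$. ∎

We use $\mathcal H_t=\mathcal G_t$, except that $\mathcal H_t=\sigma(\mathcal G_t,v_t)$ when $\xi_t=\varepsilon_{j,t}$. Define
$$\Delta=\alpha-\tilde\alpha,\qquad h_j=\beta_j-\tilde\beta_j+\Delta_j\gamma .$$
Then
$$\tilde Y_{j,t}=X_t^\top h_j+\Delta_jv_t+\varepsilon_{j,t}. \tag{A.1}$$

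**Lemma A.2.** *We have $|\gamma|_2\lesssim1$. With probability $1-o(1)$, the event in (A3) and the following bounds hold.*

- *(a)* $\sum_Iv_t^2\asymp|I|$ *for* $I\in\{I_0,I_1\}$.
- *(b) The vectors $\tilde\gamma-\gamma$ and $\bar\Theta_j-\Theta_j$, $j\le J$, have $\ell_1$-norm at most $C_1sL/\sqrt n$ and $\ell_2$-norm at most $C_1\sqrt{\rho L}$.*
- *(c)* $|\Delta|_\infty\le C_1L(n^{-1/2}+\rho)$ *and* $\max_j|h_j|_1\le C_1sL/\sqrt n$.
- *(d)* $|\hat\gamma-\gamma|_1\lesssim s\sqrt{L/n}$ *and* $|\sum_{I_1}\hat v_t^2-\sum_{I_1}v_t^2|\lesssim n\rho$.

*Moreover, $\zeta'=\sum_{I_1}v_t\varepsilon_t/\sum_{I_1}v_t^2$ satisfies $|\zeta'|_{\rm av}\lesssim_{\rm P}n^{-1/2}$ and $|\zeta-\zeta'|_{\rm av}\lesssim_{\rm P}(nL)^{-1/2}$.*

**Proof.** Work on the event in (A3). There $\sum_IZ_{k,t}^2\le2M|I|$ for all $k$. Since $sL/n_0\to0$, we also have
$$|I|^{-1}\sum_I(Z_t^\top b)^2\ge|b|_2^2/(2M)\quad\text{whenever }|b|_1\le4\sqrt{s+1}\,|b|_2. \tag{A.2}$$
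By Lemma A.1(3), $\sum_Iv_t^2\le6|I|$ with probability $1-o(1)$. Taking $b=(1,-\gamma^\top)^\top$ in (A.2) gives (a) and $|\gamma|_2^2\le12M$.

Put $\lambda_I=C_0\sqrt{L/|I|}$. By Lemma A.1(2) and a union bound, with probability $1-o(1)$ all averages over $I$ of $Z_{k,t}\varepsilon_{j,t}$, $X_{k,t}v_t$ and $v_t\varepsilon_{j,t}$ are at most $\lambda_I/4$ in absolute value.

We now use the standard argument of Bickel, Ritov and Tsybakov (2009). For a LASSO error $b$ and true support $T$, the basic inequality bounds the mean squared prediction error by $\lambda_I(3|b_T|_1-|b_{T^c}|_1)/2$. Hence (A.2) applies to $b$. It follows that $|b|_2^2$ and the mean squared prediction error are $\lesssim sL/|I|$, and that $|b|_1\lesssim s\sqrt{L/|I|}$. This gives (b). Expanding $\sum\hat v_t^2$ gives (d).

The optimality conditions for $\tilde\gamma$ give
$$\Big|\sum_{I_0}X_t\tilde v_t\Big|_\infty\le n_0\lambda_{I_0}/2,\qquad\tilde\gamma^\top\sum_{I_0}X_t\tilde v_t\ge0.$$
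Hence $\sum_{I_0}\tilde v_tD_t\ge\sum_{I_0}\tilde v_t^2\gtrsim n_0$. The numerator of $\tilde\alpha_j-\alpha_j$ is
$$\sum_{I_0}v_t\varepsilon_{j,t}-(\tilde\gamma-\gamma)^\top\sum_{I_0}X_t\varepsilon_{j,t}-(\tilde\beta_j-\beta_j)^\top\sum_{I_0}X_t\tilde v_t ,$$
which is $O(\sqrt{n_0L}+sL)$. This bounds $\Delta$. The bound on $h_j$ follows from $|\gamma|_1\lesssim\sqrt s$ and $sL^2\le n$.

Finally, $\mathsf E|\sum_Iv_t\varepsilon_t|_{\rm av}^2\le|I|$, and
$$\zeta-\zeta'=\Big(\sum_{I_0}v_t\varepsilon_t-\zeta'\sum_{I_0}v_t^2\Big)\Big/\sum_{t\le n}v_t^2.$$
Together with (a), this proves the last two claims. ∎

The next lemma is deterministic. Sums run over $I_1$.

**Lemma A.3.** *In (3.2), let $y_t=X_t^\top b+\xi_t$ with $|b|_1\le R$. Suppose that*
$$\max_t|X_t|_\infty\le A,\qquad R\lambda A^2\le1/16,\qquad\lambda A\max_t|\xi_t|\le1/4.$$
*Put $f_t=X_t^\top b-m_t$ and $S=\sum X_te_t$. Then*
$$R|S|_\infty+\frac34\sum f_t^2\le-\sum f_t\xi_t+\frac{2R\log(2K)}\lambda+4R\lambda\max_k\sum X_{k,t}^2\xi_t^2 .$$

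**Proof.** We have $e_t=f_t+\xi_t$ and $|f_t|\le3RA$, so $|\lambda x_{i,t}e_t|\le1/2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
$$\sum_iW_{i,t+1}\le\Big(1+\frac{\lambda m_te_t}{2R}\Big)\sum_iW_{i,t}.$$
Iterate, take logarithms, and bound the final sum from below by its largest term. This gives
$$2R|S|_\infty\le\sum m_te_t+\frac{2R\log(2K)}\lambda+2R\lambda\max_k\sum X_{k,t}^2e_t^2 .$$
Now substitute $\sum m_te_t=b^\top S-\sum f_t^2-\sum f_t\xi_t$. The claim follows from $b^\top S\le R|S|_\infty$ and $X_{k,t}^2e_t^2\le2A^2f_t^2+2X_{k,t}^2\xi_t^2$. ∎

### A.2 Proofs of the Lower Bounds

We start with one equation. Fix integers $K_1\in[K/2,K]$ and $s_1\in[1,s]$. Choose $s_1$ disjoint sets of $\lfloor K_1/s_1\rfloor$ indices. Let $\vartheta\in\mathbb R^{K_1}$ have one nonzero entry in each set, at independent uniform positions, equal to $\sqrt{c_0L/(8n)}$. Put
$$r=|\vartheta|_2^2,\qquad a=\frac r{1-r}\asymp\frac{s_1L}n .$$
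Both are nonrandom and tend to zero.

For $\iota=\pm1$, let $Q_{\iota,\vartheta}$ be the law of $n$ independent copies of $(X,D,y)$, where
$$D=X^\top\vartheta+v,\qquad y=\iota\{-aD+(1+a)X^\top\vartheta\}+\sqrt{1-a}\,\eta . \tag{A.3}$$
Here $X\sim\mathrm N(0,\mathbf I_{K_1})$, $v\sim\mathrm N(0,1-r)$ and $\eta\sim\mathrm N(0,1)$ are independent. Let $Q_\iota$ be the mixture over $\vartheta$. The error variance is the same for both signs, which will matter below.

**Lemma A.4.** *Under (A1) and (A4), $\mathrm{TV}(Q_+,Q_-)\to0$.*

**Proof.** Direct calculation shows that $D$ and $\iota y$ are independent standard normal variables, each having covariance $\vartheta$ with $X$. So $V=(D+\iota y)/\sqrt2$ has covariance $\sqrt2\vartheta$ with $X$, while $(D-\iota y)/\sqrt2$ is independent of $(X,V)$.

Let $Q_0$ make all coordinates independent standard normal. For symmetric $\Gamma,\Gamma'$ of norm less than one, the likelihood ratios of $\mathrm N(0,\mathbf I+\Gamma)$ and $\mathrm N(0,\mathbf I+\Gamma')$ have inner product $\det(\mathbf I-\Gamma\Gamma')^{-1/2}$ under $\mathrm N(0,\mathbf I)$. Therefore, with $\vartheta'$ an independent copy of $\vartheta$,
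$$1+\chi^2(Q_\iota,Q_0)=\mathsf E(1-2\vartheta^\top\vartheta')^{-n}\le\mathsf Ee^{4n\vartheta^\top\vartheta'}\le\Big(1+\frac{n^{c_0/2}}{\lfloor K_1/s_1\rfloor}\Big)^{s_1}\le\exp\frac{4s^2n^{c_0/2}}K\to1.$$
Both mixtures are thus within $o(1)$ of $Q_0$. ∎

The next lemma says that, under Gaussian noise, a variable that is usually zero can imitate a deterministic shift. Write $\delta_z$ for the point mass at $z$ and $\varphi$ for the standard normal density.

**Lemma A.5.** *There are absolute constants $c_*,C>0$ with the following property. For $\phi\in(0,1]$ and $T\ge1$, there are probability measures $\nu_z$, $|z|\le c_*\phi/T$, such that*
$$\nu_z(\{0\})=1-\phi,\qquad\mathrm{TV}(\nu_z*\varphi,\ \delta_z*\nu_0*\varphi)\le Ce^{-T^2/4}.$$

**Proof.** Fix a real Schwartz function $k$ whose Fourier transform $\hat k$ equals one on $[-1,1]$. Let $q$ be the standard Cauchy density. Put $k_T(x)=Tk(Tx)$ and $q_T(x)=Tq(Tx)$. By the mean value theorem,
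$$|k_T(x-z)-k_T(x)|\le C'T|z|\,q_T(x-z)\qquad\text{for }T|z|\le1.$$
Take $c_*=\min(1,1/C')$ and
$$\nu_z=(1-\phi)\delta_0+\big[\phi\,q_T(x-z)+(1-\phi)\{k_T(x-z)-k_T(x)\}\big]dx .$$
The bracket is nonnegative and integrates to $\phi$.

Let $\psi=\varphi-k_T*\varphi$. The two densities in the statement differ by $(1-\phi)\{\psi-\psi(\cdot-z)\}$, so their total variation distance is at most $\int|\psi|$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\Big(\int|\psi|\Big)^2\le\pi\int(1+x^2)\psi^2\lesssim\int(|\hat\psi|^2+|\hat\psi'|^2).$$
Since $\hat\psi(u)=\{1-\hat k(u/T)\}e^{-u^2/2}$ vanishes on $[-T,T]$, the right side is $\lesssim e^{-T^2/2}$. ∎

**Proof of Theorem 4.1.** It suffices to treat each term separately. In all constructions, $Z_t$ is i.i.d. Gaussian with covariance eigenvalues in $[1/2,2]$, so (A3) holds.

We use Le Cam's argument in the following form. Suppose that two priors each give mass $1-o(1)$ to $\mathcal P$, fix $\alpha$ at $\alpha^+$ and $\alpha^-$ respectively, and induce laws of the data at distance $o(1)$. Then every estimator has error at least $|\alpha^+-\alpha^-|_{\rm av}/2$, with probability at least $1/2-o(1)$, at some model in $\mathcal P$.

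*First term.* Take $B=0$, $\gamma=0$, independent standard normal regressors and errors, and the prior $\alpha\sim\mathrm N(0,\mathbf I_J/n)$. The posterior is normal with covariance $(n+\sum D_t^2)^{-1}\mathbf I_J$, and $\sum D_t^2\le2n$ with probability $1-o(1)$. By Anderson's inequality,
$$\mathrm P(|\hat a-\alpha|_{\rm av}^2\ge c/n)\ge\mathrm P(\chi^2_J\ge3cJ)-o(1).$$
This exceeds $1/3$ for a small absolute constant $c$.

*Second term.* Use (A.3) with $K_1=K$ and $s_1=s$. Set $Y_j=y$ for $j\le\lfloor\omega\rfloor$, and let the other responses be independent standard normal noise. Then (A2) holds. The two values of $\alpha$ are $2a\sqrt{\lfloor\omega\rfloor/J}$ apart, and Lemma A.4 applies.

*Third term.* We may assume $s\ge n^{3/4}$, since otherwise the first term is larger.

*Step 1: the priors.* Put
$$p=4n,\quad K_1=K-p,\quad s_1=\lfloor s/2\rfloor,\quad\phi=\frac s{4p},\quad\ell=\frac1{\sqrt{3p}} .$$
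Take $T=C\sqrt L$, with $C$ large enough that $pJe^{-T^2/4}\to0$, and let
$$\tau=\frac{c_*\phi}{12T\sqrt L}\asymp\frac s{nL}.$$
Draw $\vartheta$ as above and, independently,
$$\mu\sim\mathrm N\big(0,\ 9\tau^2(1-a)\mathbf I_p/p\big).$$
Each $\mu_k/\ell$ has standard deviation at most $6\tau$. So, with probability at least $1-8/n$,
$$|\mu|_\infty/\ell\le12\tau\sqrt L=c_*\phi/T.$$
On this event, draw $b_1,\dots,b_J\in\mathbb R^p$ with conditionally independent entries $b_{jk}/\ell\sim\nu_{\mu_k/\ell}$. Otherwise set them to zero. For $\iota=\pm1$, the parameters are
$$\gamma=(\vartheta,0),\qquad\alpha_j=-\iota\tau a,\qquad\beta_j=(\iota\tau(1+a)\vartheta,\ b_j).$$
Given the parameters, take $X_t\sim\mathrm N(0,\mathbf I_K)$, $v_t\sim\mathrm N(0,1-r)$ and $\varepsilon_t\sim\mathrm N(0,\mathbf I_J)$, all independent.

The size $|b_j|_0$ is dominated by a binomial variable with mean $s/4$. Hence $\mathrm P(\max_j|b_j|_0>s/2)\le Je^{-s/12}\to0$, and both priors give mass $1-o(1)$ to $\mathcal P$.

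*Step 2: the sparse vectors imitate a common vector.* Use bold letters for arrays over $t$. Split the design into its first $K_1$ columns $\mathbf X_1$ and its last $p$ columns $\mathbf U$. Then
$$\mathbf Y_j=\tau\mathbf m+\mathbf Ub_j+\boldsymbol\varepsilon_j,\qquad\mathbf m=\iota\{-a\mathbf D+(1+a)\mathbf X_1\vartheta\}.$$
The extreme singular values of $\mathbf U/\sqrt p$ converge in probability to $1/2$ and $3/2$. So, with probability $1-o(1)$, the eigenvalues of $\mathbf G=\mathbf U\mathbf U^\top/p$ lie in $[1/9,3]$. The matrix $\mathbf U$ is independent of all the other draws. Condition on such a value of it.

We may write $\boldsymbol\varepsilon_j=\mathbf Ug_j+\boldsymbol\varepsilon_j'$, with independent $g_j\sim\mathrm N(0,\ell^2\mathbf I_p)$ and $\boldsymbol\varepsilon'_j\sim\mathrm N(0,\mathbf I_n-\mathbf G/3)$. The data depend on $b_j$ and $g_j$ only through their sum.

Apply Lemma A.5 to each of the $pJ$ entries, conditionally on $\mu$. At a total variation cost of at most $8/n+CpJe^{-T^2/4}=o(1)$, we may replace every $b_j+g_j$ by $\mu+b_j'+g_j$. Here the $b'_{jk}/\ell$ are i.i.d. with law $\nu_0$ and independent of everything else. The responses become
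$$\mathbf Y_j=\tau\mathbf m+\mathbf U\mu+\mathbf Ub_j'+\boldsymbol\varepsilon_j .$$

*Step 3: the common vector acts as the error of one equation.* The vector $\mu$ now enters only through $\mathbf U\mu\sim\mathrm N(0,9\tau^2(1-a)\mathbf G)$. Since $9\mathbf G\succeq\mathbf I_n$, this has the law of $\tau\sqrt{1-a}\,\boldsymbol\eta+\mathbf g$, where
$$\boldsymbol\eta\sim\mathrm N(0,\mathbf I_n),\qquad\mathbf g\sim\mathrm N\big(0,\tau^2(1-a)(9\mathbf G-\mathbf I_n)\big)$$
are independent. With $\mathbf y=\mathbf m+\sqrt{1-a}\,\boldsymbol\eta$, we obtain
$$\mathbf Y_j=\tau\mathbf y+(\mathbf g+\mathbf Ub_j'+\boldsymbol\varepsilon_j),\qquad j=1,\dots,J .$$
The triple $(\mathbf X_1,\mathbf D,\mathbf y)$ has law $Q_\iota$. The terms in parentheses are independent of it, and their joint law does not involve $\iota$.

The two laws of the data are therefore within $\mathrm{TV}(Q_+,Q_-)+o(1)=o(1)$ of each other. The two values of $\alpha$ are $2\tau a\asymp s^2/n^2$ apart. ∎

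**Proof of Theorem 4.2.** Generate all $J$ responses from (A.3) with $K_1=K$, $s_1=s$, common $(\iota,\vartheta,X,D)$ and independent errors. Take $\iota$ uniform. Lemma A.4 gives $\mathrm P(|\hat a_j-\alpha_j|\ge a)\ge1/2-o(1)$ for each $j$.

Hence, for some $(\iota,\vartheta)$, the fraction of equations with error at least $a$ has mean at least $1/2-o(1)$. This fraction is then at least $1/5$ with probability at least $3/8-o(1)$. On that event $|\hat a-\alpha|_{\rm av}\ge a/\sqrt5$. ∎

### A.3 Proofs of the Upper Bounds

**Proof of Theorem 4.3.** By (A1), $d\ge1$. By (3.1), $\sigma^2\le C_2L$.

*Step 1: the groups.* We claim that, with probability $1-o(1)$, every group satisfies
$$|G|\le\sigma^2d,\qquad\|\Omega_{GG}\|\le\sigma^2. \tag{A.4}$$
For $N=1$ this follows from $\omega\le J/d$.

For $N\ge2$ we have $\sigma^2\ge C_2L/2$, and we use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite matrices of dimension at most $J$, each of norm at most one. If $z$ is at least $e^2$ times the norm of its mean, the sum has norm at least $z$ with probability at most $Je^{-z}$.

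Let $g_j$ be the columns of $\Omega^{1/2}$. Then $|g_j|_2\le1$ and $\|\Omega_{GG}\|=\|\sum_{j\in G}g_jg_j^\top\|$. The mean of the last sum has norm at most $\omega/N\le\sigma^2/C_2$. Similarly, $\mathsf E|G|=\sigma^2d/C_2$. So (A.4) fails with probability at most $2J^2n^{-C_2/2}=o(1)$.

From now on, condition on a partition satisfying (A.4). Condition also on $\mathcal G_{n_0+1}$, on the event of Lemma A.2(c), which is measurable with respect to it.

*Step 2: one direction.* Fix $w\in\mathcal W_G$. By (A.1), $y_t=X_t^\top b+\xi_t$, where
$$b=\sigma^{-1}\sum_{j\in G}w_jh_j,\qquad\xi_t=\theta v_t+\sigma^{-1}w^\top\varepsilon_{G,t},\qquad\theta=\sigma^{-1}w^\top\Delta_G .$$
Since $|w|_1\le\sigma\sqrt d$, we have
$$|b|_1\le R,\qquad|\theta|\le C_1L\sqrt d\,(n^{-1/2}+\rho)\le2C_1/L\le1.$$
By (A2) and (A.4), $\xi_t$ satisfies the hypothesis of Lemma A.1 with $\nu=2$. The forecast error $f_t=X_t^\top b-m_t$ is $\mathcal G_t$-measurable.

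Put $A=\sqrt{ML}$, $\kappa=R\lambda$ and $x=C_3dL$, with $C_3$ to be chosen. By (3.1),
$$\kappa=C_1\sqrt{dL}\,\rho\le C_1L^{-3/2},\qquad x\le C_3n/L^3. \tag{A.5}$$
Apply Lemma A.1, taking $\mu=-1/4$ in part 1. On the event in (A3), outside a set of probability $O((n+K)e^{-x})$,
$$\max_t|\xi_t|\le2\sqrt x,\qquad-\sum f_t\xi_t\le\tfrac14\sum f_t^2+4x,\qquad\sum\xi_t^2+\max_k\sum X_{k,t}^2\xi_t^2\lesssim n .$$
By (A.5), both $\kappa A^2$ and $\lambda A\sqrt x$ are $O(L^{-1/2})$, so Lemma A.3 applies. Since $\log(2K)\lesssim\lambda^2n$, it gives
$$R|S|_\infty+\tfrac12\sum f_t^2\lesssim x+\kappa n.$$
Apply Lemma A.1(2) to $\sum f_tv_t$ with $V=C(x+\kappa n)$. Outside a further set of probability $2e^{-x}$,
$$|S|_\infty\lesssim\sqrt{nL}+x/R,\qquad\Big|\sum f_tv_t\Big|\lesssim x+\sqrt{\kappa nx}. \tag{A.6}$$

Define
$$\theta_w^*=\frac{\sum v_t\xi_t}{\sum v_t^2}=\sigma^{-1}w^\top(\Delta+\zeta')_G.$$
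On the event of Lemma A.2, the Cauchy–Schwarz inequality gives $|\theta_w^*|\lesssim1$. Since $\hat v_t=v_t-X_t^\top(\hat\gamma-\gamma)$ and $e_t=\xi_t+f_t$,
$$(\hat\theta_w-\theta_w^*)\sum\hat v_t^2=\theta_w^*\Big(\sum v_t^2-\sum\hat v_t^2\Big)+\sum f_tv_t-(\hat\gamma-\gamma)^\top S .$$
Use Lemma A.2(a) and (d), the bounds (A.6), and $s\sqrt{L/n}\lesssim R$. We obtain
$$|\hat\theta_w-\theta_w^*|\le\epsilon_n:=C\big(\rho+x/n+\sqrt{\kappa x/n}\big). \tag{A.7}$$

*Step 3: all directions.* There are at most $J\,5^{C_2dL}$ directions in total. The event of Lemma A.2 is common to all of them. So, for large $C_3$, (A.7) holds simultaneously with probability $1-o(1)$.

The criterion in step S4 is then at most $\sigma\epsilon_n$ at $(\Delta+\zeta')_G$, and hence also at $\hat\Delta_G$. The net property gives $|\hat\Delta_G-(\Delta+\zeta')_G|_2\le4\sigma\epsilon_n$. Summing over groups,
$$|\hat\alpha-\alpha-\zeta'|_{\rm av}^2\le\frac{16N\sigma^2\epsilon_n^2}J=\frac{16C_2\epsilon_n^2}d\lesssim\frac{\rho^2}d+\frac{dL^2}{n^2}+\frac{\kappa L}n\lesssim\frac{\rho^2}d+\frac1{n\sqrt L}.$$
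Finally,
$$\frac{\rho^2}d\le\frac{\omega\rho^2}J+\rho^4L^4+\frac{\rho^2L^4}n\le\frac{\omega\rho^2}J+2\rho^4L^4+\frac{L^4}{n^2}.$$
Lemma A.2 lets us replace $\zeta'$ by $\zeta$, and it also bounds $|\zeta|_{\rm av}$. ∎

**Proof of Corollary 4.2.** Put $\mathcal R=\hat\alpha-\alpha-\zeta$. By concavity and Theorem 4.3,
$$J^{-1}\sum_j\mathsf E(1\wedge n\mathcal R_j^2)\le\mathsf E(1\wedge n|\mathcal R|_{\rm av}^2)\to0 .$$
So $\sqrt n\,\mathcal R_j\to0$ in probability, uniformly outside a set of $o(J)$ indices.

Take any sequence $j=j_n$ outside this set. By (A2), the conditional fourth moments of $v_t$ and $\varepsilon_{j,t}$ are bounded. The martingale law of large numbers and central limit theorem give
$$\zeta_j\Big(\sum_{t\le n}v_t^2\Big)^{1/2}\Big/\varsigma_j\Rightarrow\mathrm N(0,1).$$
The same law of large numbers, with Lemma A.2 and (A3), gives $\hat\varsigma_j/\varsigma_j\to1$ and $\sum_{I_1}\hat v_t^2/\sum_{t\le n}v_t^2\to1$ in probability. Slutsky's lemma completes the proof. ∎

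**Proof of Theorem 4.4.** *Step 1: feasibility.* Let $\mathbf E_0=\mathbf Y_0-\mathbf Z_0\Theta$. For a unit vector $z\in\mathbb R^{n_0}$, the vector $g=\mathbf E_0^\top z$ satisfies $\mathsf Ee^{w^\top g}\le e^{w^\top\Omega w/2}$. Integrating over $w\sim\mathrm N(0,\mathbf I_J/(2\omega))$ gives
$$\mathsf Ee^{|g|_2^2/(4\omega)}\le\det\{\mathbf I-\Omega/(2\omega)\}^{-1/2}\le e^{J/(2\omega)} .$$
Thus $|g|_2^2\le2J+8\omega n_0$ with probability at least $1-e^{-2n_0}$. A union bound over a $1/2$-net of size $5^{n_0}$ yields $\|\mathbf E_0\|^2\le32(J+\omega n_0)$ with probability $1-o(1)$. By Lemma A.2(b), $\Theta$ is then feasible in step S2.

*Step 2: the spectral norm of the fitting error.* Let $w\in\mathbb R^J$ be a unit vector and $b=(\Theta-\check\Theta)w$. Feasibility of both matrices gives
$$|b|_1\lesssim\sqrt J\,sL/\sqrt n,\qquad|\mathbf Z_0b|_2^2\lesssim J+\omega n_0.$$
The lower bound in (A3) on $I_0$ then gives
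$$|b|_2^2\lesssim\Lambda:=\omega+JL/n+J\rho^2L^2 .$$
Put $F=B-\check B$ and $u=\tilde\gamma-\gamma$, and let $\mathbf X$ have rows $X_t^\top$, $t\in I_1$. The upper bound in (A3) on $I_1$ yields
$$\|\mathbf XF\|^2\lesssim n\Lambda,\qquad|\mathbf Xu|_2^2+\max_j|\mathbf XF_j|_2^2\lesssim n\rho L. \tag{A.8}$$

*Step 3: expansion.* With sums over $I_1$,
$$(\hat\alpha^{\rm cv}-\alpha)\sum\tilde v_tD_t=\sum v_t\varepsilon_t+\sum v_tF^\top X_t-\sum(X_t^\top u)\varepsilon_t-F^\top\mathbf X^\top\mathbf Xu .$$
Both $F$ and $u$ are $\mathcal G_{n_0+1}$-measurable. By (A.8) and Lemma A.1(2), all coordinates of the second and third terms are $O(L\sqrt{n\rho})$ with probability $1-o(1)$. The fourth term has Euclidean norm $O(n\sqrt{\Lambda\rho L})$. Also,
$$\sum\tilde v_tD_t=\sum v_t^2+\sum v_tX_t^\top\gamma-\sum(X_t^\top u)D_t=\{1+O_{\rm P}(\sqrt{\rho L})\}\sum v_t^2 .$$
Therefore
$$|\hat\alpha^{\rm cv}-\alpha-\zeta'|_{\rm av}\lesssim_{\rm P}\sqrt{\omega\rho L/J}+(\rho L)^{3/2}+L\sqrt{\rho/n}.$$
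The last term is $o((nL)^{-1/2})$ by (A1). Lemma A.2 lets us replace $\zeta'$ by $\zeta$. ∎
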